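# The Query-Inference Degrees: Inclusion Structure and Trivial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner of recursive functions may put first-order questions about its target to a teacher and membership questions to an oracle. Stephan showed that the resulting degrees of oracles properly refine the EX-degrees for each of the criteria QEX[Succ], QEX[<] and QEX[+]. He left open whether the three refinements agree and which oracles are trivial for them.

Both problems are solved here. The three criteria have the same inclusion structure, and every non-inclusion is witnessed by a class in QEX[Succ; A] − QEX[+; B]. Their trivial degree consists exactly of the recursive sets. More generally, if B is r.e. or n-REA and A is arbitrary, then the query-inference degree of A lies below that of B iff A is Turing reducible to B or B is high.

## 1 Introduction

In the game Twenty Questions a player has to identify an object by questioning someone who knows it. Suppose that the player may bring a reference book. Which of two books is the better one could depend on the kind of questions permitted. A book could also be worthless because the answers already supply everything useful in it. This paper studies these two possibilities in inductive inference.

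Gasarch and Smith [11] introduced the learning of recursive functions from first-order queries, and Gasarch and Pleszkoch [9] introduced learning with oracles. For passive learners, Adleman and Blum [1] determined the omniscient oracles. Slaman and Solovay [20] determined the trivial ones, which include all 1-generic sets below the halting problem. Kummer and Stephan [15] showed for r.e. oracles that $\mathrm{EX}[A]\subseteq\mathrm{EX}[B]$ iff $A\le_T B$ or $B$ is high.

Fortnow et al. [7] proposed combining teachers and oracles. The main theorem on this combination is due to Stephan [21]:
$$\mathrm{EX}[A]\not\subseteq\mathrm{EX}[B]\ \Rightarrow\ \mathrm{EX}[A]\not\subseteq\mathrm{QEX}[+;B].$$
Its proof builds on Gasarch, Pleszkoch and Solovay [10] and transforms the target so that queries reveal nothing beyond its values. Gasarch and Hird [8] later treated further query languages with automata. Stephan also found an EX-trivial oracle which is not trivial for query inference. He suggested that only the recursive sets might be trivial, and he left open whether successor, order and addition induce the same ordering of the oracles.

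The present paper extends Stephan's theorem from passive learning to arbitrary first-order teachers. The new transformation retains exactly the information of a prescribed teacher: queries with successor recover all of it, and queries with addition yield no more. This settles the question on the ordering. It also permits the design of a special teacher, which is then used to determine the trivial degree.

## 2 Preliminaries

The notation follows [21]. REC is the set of total recursive functions from $\omega$ to $\omega$, and $K$ is the halting problem. A set $B$ is *high* if $K'\le_T B'$. The $e$-th set r.e. in $Y$ is $W_e^Y$, and $\preceq$ is the prefix relation. A reduction between objects depending on $f$ is *uniform* if one algorithm works for all $f\in\omega^\omega$.

Let $\star$ be one of Succ, $<$ and $+$. The first-order language $L[\star]$ has equality, numerals, the symbol $\star$ and a symbol for the target function. $\mathrm{Th}_\star(f)$ is the set of its sentences which are true of $f$. Succ is definable from $<$, and $<$ is definable from $+$.

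A *teacher* $T$ assigns to each $f$ a set $T(f)$ which uniformly computes $f$. A class $S\subseteq\mathrm{REC}$ is in $\mathrm{EX}_T[A]$ if some machine, given the oracle $T(f)\oplus A$ for any $f\in S$, outputs guesses converging to an index of $f$. Taking the graph of $f$ for $T(f)$ gives $\mathrm{EX}[A]$. Taking $\mathrm{Th}_\star(f)$ gives $\mathrm{QEX}[\star;A]$.

An *$\omega$-REA teacher* is an $\omega$-REA operator in the sense of Jockusch and Shore [13]. For some recursive function $e$, it is given by
$$J_0(f)=\mathrm{graph}(f),\qquad J_{i+1}(f)=J_i(f)\oplus W_{e(i)}^{J_i(f)},\qquad J(f)=\bigoplus_i J_i(f).$$
Each $\mathrm{Th}_\star$ is uniformly Turing equivalent to such a teacher. Indeed, the true prenex sentences which have $i+1$ quantifiers and begin with $\exists$ are r.e. in the true prenex sentences with $i$ quantifiers.

A set $B$ is *$n$-REA* if there are sets $\emptyset=B_0\le_T\dots\le_T B_n=B$ with each $B_{i+1}$ r.e. in $B_i$. A function $g$ is *DNR* if $g(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. Three known results are needed.

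**Fact 2.1** [1] *$\mathrm{REC}\in\mathrm{EX}[B]$ iff $B$ is high.*

**Fact 2.2** [12] *An $n$-REA set which computes a DNR function computes $K$.*

The next fact combines [14, Theorem 5.1] with a theorem of Rupprecht, proved also in [4, Theorem 4.2]. A set of binary strings is *dense* if it contains an extension of every binary string.

**Fact 2.3** *Suppose that $B$ is not high and computes no DNR function. For every uniformly $B$-r.e. sequence of dense sets, some recursive $\{0,1\}$-valued function has a prefix in each of them.*

The results of the paper are as follows.

**coding:** Every $\omega$-REA teacher can be simulated exactly, in all three query languages at once (Theorem 3.1).

**inclusion structure:** The relation $\mathrm{QEX}[\star;A]\subseteq\mathrm{QEX}[\star;B]$ does not depend on $\star$ (Theorem 4.2).

**trivial degree:** For $n$-REA sets $B$, this relation holds iff $A\le_T B$ or $B$ is high. In particular, only the recursive sets are trivial (Theorems 5.2 and 5.3).

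## 3 The Coding of Teachers

**Theorem 3.1** *For every $\omega$-REA teacher $J$ there is a total recursive operator $\Gamma$ such that, uniformly in $f$:*

1. $f\le_T\Gamma(f)$;
2. $J(f)\le_T\mathrm{Th}_{\mathrm{Succ}}(\Gamma(f))$;
3. $\mathrm{Th}_+(\Gamma(f))\le_T J(f)$.

The difficult property is (3). The function $\Gamma(f)$ records approximations to $J(f)$, and queries can compare the times at which mistakes are made and corrected. These comparisons could code additional information. Therefore each real attempt is hidden among dummy attempts, and every abandoned attempt is completed in a standard way. A game argument then shows that every quantifier can be bounded with the help of $J(f)$.

The iterated deletions below resemble Duparc's erasers [5], and the orders $\le_i$ resemble Montalbán's true-stage relations [16]. Bounding quantifiers by means of Ehrenfeucht–Fraïssé games is the method of Ferrante and Rackoff [6].

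Fix $J$. Read each number as an *instruction* acting on a list: $0$ deletes the last entry, if there is one, and $a+1$ appends $a$. For a finite sequence $u$ of instructions, $D(u)$ is the list obtained from the empty list. For an infinite sequence $x$, $D(x)$ is the list of the entries which *survive*, that is, are never deleted.

**Lemma 3.2** *For each $f$ there are infinite sequences $x^0,x^1,\dots$ with $x^{i+1}=D(x^i)$ such that, uniformly in $f$ and $i$, $x^i\equiv_T J_i(f)$ and $J_{i+1}(f)$ decides which entries appended by $x^i$ survive.*

**Proof:** Given $i$ and a set $Y$, let $Y^+=Y\oplus W^Y_{e(i)}$ and $Y^+_s=Y\oplus W^Y_{e(i),s}$. The sequence $\Phi_i(Y)$ receives three instructions at stage $s$. The first appends $Y(s)$ and the second deletes it. The third is a deletion if some entry on the list was computed from an oracle answer which is false for $Y_s^+$. Otherwise it appends $\Phi_{i+1}(Y^+_s)(m)$, where $m\le s$ is the length of the list. Position $3s+2$ refers only to smaller positions, so this recursion defines total functionals, uniformly in $i$.

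An answer of $Y^+_s$ which is true for $Y^+$ is never refuted later, and every other answer is eventually refuted for good. So an entry appended by a third instruction survives iff it and all earlier entries on the list rest on answers true for $Y^+$. By induction on $m$, position $m$ of the list eventually receives the surviving entry $\Phi_{i+1}(Y^+)(m)$. Hence $D(\Phi_i(Y))=\Phi_{i+1}(Y^+)$. Put $x^i=\Phi_i(J_i(f))$. The set $J_i(f)$ can be read from the positions $3s$. ▮

The dummy attempts are defined next. For $a,b\in\omega\cup\{\infty\}$ and $N\ge1$, write $a\approx_N b$ if $\min(a,N)=\min(b,N)$. Pairs are compared coordinatewise. This relation respects addition and has the following *splitting property*. If the lengths of two finite lists are $\approx_{3t}$, then each member of one list can be matched with a member of the other so that the numbers of earlier members are $\approx_t$, as are the numbers of later members.

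A *mark* is a pair $(l,r)$ over $\omega\cup\{\infty\}$, and its *size* is $\min(l,r)$. A *letter* is either $\square$ or, inductively, a triple of a depth in $\omega$, a mark and a letter called its *content*. Put $\langle0\rangle=\square$ and $\langle d\rangle=(0,(0,d),\square)$ for $1\le d\le\infty$.

Each word considered is either $\square$ or a nonempty list of triples whose depths describe an ordered forest in preorder. Thus subtrees are intervals. For a node $x$ of a word $v$, let $v[x]$ be the word of contents along the path from a root to $x$. The *last path* is the path to the last node.

The next two definitions proceed by recursion on the nesting of letters. The word $\square$ is *closed*. A word $v$ with last node $x$ is closed if $v[x]$ is closed and all marks on the last path have $r=0$. If $v$ is not closed, an *$N$-step* adds a node $y$ as follows.

- If $v[x]$ is not closed, $y$ is the first child of $x$ and has a mark $\approx_N(0,2\cdot\mathrm{size}(x))$.
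- Otherwise, take the deepest node on the last path whose mark $(l,r)$ has $r>0$. Then $y$ is its next sibling and has a mark $\approx_N(l+1,r-1)$.

If $y$ has a parent $p$, its content must extend $v[p]$ by an $N$-step. If $y$ is a root, its content is $\langle\mathrm{size}(y)\rangle$. An $N$-step is also an $M$-step for $M\le N$.

A *history* is a word obtained from some $\langle d\rangle$ by $1$-steps. If $v$ is a history, so is every $v[x]$. An *$N$-completion* of $v$ is a closed extension obtained by $N$-steps.

If $y$ is the next sibling of $x$ and was added by an $N$-step, then
$$l(y)\approx_N l(x)+1,\qquad r(x)\approx_N r(y)+1.\tag{$*$}$$
The first member of a list of siblings has $l=0$. Call a sibling list or a subtree *finished* if the history is closed or has moved past it. The last member of a finished list has $r=0$, and $v[x]$ is closed for every leaf $x$ of a finished subtree.

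**Lemma 3.3**

(a) *Every finite history has an $N$-completion, which can be found effectively.*

(b) *Let $v,v'$ be equal histories, or let $v=\langle d\rangle$ and $v'=\langle d'\rangle$ with $d\approx_N d'$. Then maximal sequences of $N$-steps from $v$ and from $v'$ have lengths which are $\approx_N$.*

**Proof:** (a) A *default step* uses the displayed marks at every level of nesting, with $\infty$ replaced by $N$. Under default steps from $v$, all sibling lists, including the list of roots, are finite. The contents along any new branch arise by default steps from some $v[x]$, or from $\langle d\rangle$ where $d$ is the finite size of a new root. If default steps terminate from these words, then they terminate from $v$ by König's Lemma.

This proves termination from $\langle d\rangle$ for finite $d$ by induction, since new roots then have size at most $d/2$. Termination from arbitrary $v$ follows by induction on the nesting of letters.

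(b) Call two histories *$m$-similar* if they differ only in their marks and corresponding marks, at every level, are $\approx_m$. For $m\ge1$, such histories are both closed or both not closed. For $2\le m\le N$, induction on nesting shows that $N$-steps lead from $m$-similar to $(m-1)$-similar histories. Hence, if one sequence ends after fewer than $N$ steps, the other ends at the same time. ▮

Call an infinite history $w$ *regular* if there are infinite histories $w=w^0,w^1,\dots$ such that each $w^i$ has an infinite branch with all marks $(\infty,\infty)$ and with contents $w^{i+1}$. This branch is unique, because everything after one of its nodes is a descendant of that node. Every sibling list of $w^i$ is finished or ends with a node of the branch.

Identifying the nodes of $w^{i+1}$ with those of the branch gives sets $\omega=X_0\supseteq X_1\supseteq\cdots$. The members of $X_k$ are called *$k$-true*.

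**Lemma 3.4** *There is a regular history $w\le_T f$ with $f\oplus\bigoplus_kX_k\equiv_T J(f)$. For each $N$, one can compute from $f$ a point beyond which $w$ proceeds by $N$-steps. All of this is uniform in $f$.*

**Proof:** Suppose that all marks on the last path of $v$ are $(\infty,\infty)$, that $p$ lies on this path, and that the letter $b$ extends $v[p]$ by a $t$-step. Then $t$-steps lead effectively from $v$ to a history which ends in a new child of $p$ with mark $(\infty,\infty)$ and content $b$. To see this, use default steps, except that the children of $p$ keep $r=\infty$. By the proof of Lemma 3.3(a), the subtree of each child gets finished. Once the prescribed value of $l$ for a new child is at least $t$, that child may receive the desired mark and content. Call this *attaching $b$ at $p$*. In the same way one can add to $\langle\infty\rangle$ a root with mark $(\infty,\infty)$ and content $\langle\infty\rangle$.

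Give the instructions of $x^0$ the *times* $1,2,3,\dots$, and let an appended entry inherit the time of the instruction which appends it. For finite sequences $u$ of timed instructions, define histories $H(u)$, starting with $H(\text{empty})=\langle\infty\rangle$. For nonempty $u$, the last path of $H(u)$ will have only marks $(\infty,\infty)$, and an initial part of it, the *active path*, will have contents $H(D(u))$.

For an instruction $a$ with time $t$, the history $H(ua)$ extends $H(u)$ by $t$-steps. If $u$ is empty, first add a root as above and make it the active path. Then:

- If $a$ is a deletion, add nothing and shorten the active path to contents $H(D(ua))$.
- If $a$ appends $b$, attach the letters by which $H(D(u)b)$ extends $H(D(u))$, one after another, at the end of the active path.

The recursion is well-founded, since the sum of the numbers $a+1$ over the sequence decreases in each call.

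Let $w^i$ be the union of the $H(u)$ with $u\preceq x^i$. The nodes which stay on the active path are its root and the nodes contributed by surviving entries. Their contents form $w^{i+1}$. The first node of $w^i$ is not among them, so $|w^i|\ge1+|w^{i+1}|$ for all $i$. Thus all $w^i$ are infinite, and $w=w^0$ is regular. It uses only $N$-steps from time $N$ on.

By Lemma 3.2, $J(f)$ computes the sets $X_k$. Conversely, $x^i$ with its times and the infinite branch of $w^i$ identify infinitely many surviving entries. All entries which precede a surviving entry on the list survive as well. This yields $x^{i+1}$ with its times. So $f$ and the $X_k$ compute all $x^i$, and hence $J(f)$. ▮

A *board* is a forest $(C,\le_0)$ in which each node $x$ has finitely many predecessors and carries a letter, so that the word $h(x)$ along the path to $x$ is a history. Put $y\le_1x$ if $y$ lies on the last path of $h(x)$. The order $\le_1$, with every letter replaced by its content, gives the *derived board*. Nodes carrying $\square$ stay isolated and keep their letter. Repeated derivation defines $\le_2,\le_3,\dots$. In particular, these orders are defined on $w$, viewed as a linearly ordered board.

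A *$(k,N)$-start* consists of a board and nodes $z,z'$ with the following properties.

- The board is the union of a finite downward closed set $Z$ and an infinite path carrying a regular history $w$.
- The path meets $Z$, its last node in $Z$ is $k$-true, and all its later nodes were added by $N$-steps.
- Each of $z,z'$ is $k$-true and is preceded by at least $N$ $k$-true nodes outside $Z$.

Spoiler and Duplicator play on two copies of this board. Initially, the nodes of $Z$ are matched with themselves, and $z$ in the first copy is matched with $z'$ in the second. Outside $Z$, the boards are divided into *chains*, which come in pairs of *partners*. The first pair consists of the two copies of $w-Z$, whose *base* is the last node of $w$ in $Z$.

In each round Spoiler may first add finitely many pairs of partner chains, each in one of two ways.

- At matched nodes $x,y$ with $h(x),h(y)$ not closed, he attaches chains which extend $h(x),h(y)$ to $N$-completions. Their bases are $x$ and $y$.
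- As new components, he adds $N$-completions of $\langle d\rangle$ and $\langle d'\rangle$, where $d\approx_Nd'$.

Then he picks a node in either board. Duplicator matches it with itself if it is in $Z$, and otherwise with a node of the partner chain. She wins if the final matching is a partial isomorphism for $\le_0,\dots,\le_k$. The usual argument with one extra move gives:

(†) While she can survive one more round, the matching preserves minimal nodes, immediate successors, and first and last nodes of chains.

**Lemma 3.5** *There is a recursive function $N(k,n)$ such that Duplicator wins the $n$-round game from every $(k,N(k,n))$-start.*

**Proof:** The proof is by induction on $k$. For $k=0$, take $N=3^n$. With $m$ rounds left, Duplicator ensures that the matched nodes cut partner chains into corresponding intervals whose lengths are $\approx_{3^m}$. The splitting property provides her answers; in the two infinite intervals she copies the distance.

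New chains satisfy this requirement by Lemma 3.3(b). This is immediate for new components and for bases in $Z$. For other bases, the length of each new chain is $\approx_N$ to the number of nodes after its base in the old chain, and these two numbers are $\approx_{3^m}$.

For the step from $k$ to $k+1$, put
$$n'=n\cdot4^{n+1}+1,\qquad N'=N(k,n'),\qquad N=2\cdot4^n\cdot N'.$$
The derived board of a $(k+1,N)$-start, restricted to $Z\cup X_1$, is a $(k,N')$-start. From it, Duplicator privately plays an *auxiliary game* of $n'$ rounds. She chooses Spoiler's moves herself and answers them by a winning strategy. She will use at most $4^{n+1}$ auxiliary rounds per main round, so (†) always applies to the auxiliary game.

Nodes of the main boards which carry $\square$ are isolated in every order. She answers them in the only possible way and otherwise ignores them. From now on, *root*, *parent*, *child*, *ancestor* and *descendant* refer to $\le_1$ in the main boards. *Siblings* are $\le_0$-comparable nodes with the same proper ancestors. Their *distance* is measured in their sibling list.

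Each main board has finitely many *registered* nodes, including the matched ones. Its *skeleton* consists of the registered nodes, their ancestors and $X_1$. With its derived structure, the skeleton is identified with a downward closed part of the corresponding auxiliary board. Under this identification, the registered nodes are those matched in the auxiliary game, and the auxiliary matching $\pi$ extends the main matching. So $\pi$ preserves $\le_1,\dots,\le_{k+1}$ and membership in $X_1$.

With $m$ rounds left, let $\theta=4^m$. The *precision* is $N'\theta$ for roots and $\theta$ for other nodes. A *drop* is a node whose size is less than both $\theta$ and the size of its parent. Duplicator maintains three invariants.

(I) $\pi$ preserves $\le_0$ and maps each chain into its partner.

(II) A skeleton node is registered if it is a root, is a drop, or has a sibling in the skeleton.

(III) $\pi$ preserves marks, and distances between registered siblings, up to $\approx_t$, where $t$ is the precision of the nodes concerned.

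These hold initially, and (I) completes the winning condition. Adding chains does not affect them. Since $N\ge2\theta$, the rules for steps also give:

(‡) Let a path lead away from a node $a$ through descendants which are not drops and whose sibling lists avoid $Z$. If $a$ has size $d<\theta$, all these descendants have the mark $(d,d)$. Otherwise they all have size at least $\theta$.

Let Spoiler pick $u$, by symmetry in the first board. If $u$ is registered, Duplicator answers with $\pi u$. Two cases remain.

*Case A: $u$ is an unregistered skeleton node.* She plays $u$ in the auxiliary game and obtains an unregistered node $u'$ of the other skeleton. Both nodes become registered. Neither has a sibling in its skeleton. Apply (‡) to their nearest registered proper ancestors, which correspond under $\pi$. It shows that the marks of $u$ and $u'$ are $\approx_\theta$. So only (I) has to be checked.

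Suppose that $u$ has a previously registered descendant. Then it has one, $b$, in its own chain, because bases are registered and subtrees are intervals. For previously registered $x$,
$$x<_0u\iff x<_0b\ \text{ and not }\ u\le_1x.$$
The same holds for $\pi x,u',\pi b$. Taking for $x$ the base of the chain, if there is one, shows that $u'$ lies in the partner chain. The equivalence then gives (I).

If $u$ has no such descendant, neither has $u'$. Both then lie in $X_1$, after all previously registered nodes of the infinite chains, and (I) holds again. Note that Case A loses no precision.

*Case B: $u$ is outside the skeleton.* Let $V$ and $V'$ be the histories obtained by following the chain of $u$ and its partner to their ends. They are both closed or both infinite. Let $c$ be the first node outside the skeleton on the $\le_1$-path to $u$, and let $L$ be its sibling list in $V$.

If $c$ has a parent $p$, register $p$ by Case A if necessary, and let $L'$ be the list of children of $\pi p$ in $V'$. By (†), $V'[\pi p]$ is not closed, so $L'$ is nonempty. If $c$ is a root, let $L'$ be the list of roots of $V'$. Register the skeleton members of $L$ and $L'$. By (II), all this takes at most three auxiliary rounds. By (I) and (†), these members correspond in order under $\pi$.

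Let $G$ be the maximal interval of $L$ which contains $c$ and avoids the skeleton. Let $s^-$ and $s^+$ be its neighbours in $L$, where they exist, and let $G'$ be the corresponding interval of $L'$.

No registered node lies in the subtree of a member of $G$. A registered node of $V$ precedes these subtrees iff it is $\le_0p$ or lies in the subtree of a skeleton member of $L$ before $G$. This description is preserved by $\pi$. Hence the subtrees of $G$ and of $G'$ have corresponding positions among the registered nodes. In particular, they lie in the chain of $u$ and in its partner, respectively.

Let $t$ be the precision of $c$. Then $|G|\approx_{t-1}|G'|$, for the following reasons.

- If both neighbours exist, this follows from the preservation of their distance.
- If only $s^+$ exists, then $(*)$ gives $|G|\approx_Nl(s^+)$, and likewise for $G'$.
- If only $s^-$ exists, both lists are finished. Indeed, otherwise $V$ would be infinite with $s^-\in X_1$, and $s^-$ could not be followed by $c$. So $|G|\approx_Nr(s^-)$, and likewise for $G'$.
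- If neither exists, then $|G|-1\approx_N2\cdot\mathrm{size}(p)$, and likewise for $G'$. For roots, use instead the numbers $d\approx_Nd'$ from which the two components start.

By the splitting property, choose $c'\in G'$ to match $c\in G$ up to $\approx_{t/4}$. By $(*)$, the marks of $c$ and $c'$ are $\approx_{t/4}$. Every other skeleton sibling of $c$ is equal to, or separated from $c$ by, one of $s^-,s^+$. This also holds for siblings outside $V$, since their $\le_0$-paths leave $V$ at registered nodes. The same applies to $c'$. So all these siblings are registered, and their distances to $c$ and $c'$ agree up to $\approx_{t/4}$.

Now replace $\theta$ by $\theta/4$. The subtrees of $c$ in $V$ and of $c'$ in $V'$ are finished and avoid $Z$. Every inner node in them has a child which is not a drop, namely the child with exactly $\min(d,\theta)$ earlier siblings, where $d$ is the size of the node.

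Put $c_0=c$ and $c'_0=c'$. Let $c_1,\dots,c_j$ be the drops after $c$ on the path to $u$. Sizes below $\theta$ cannot increase along this path, so $j\le\theta$. For $i=0,\dots,j$, suppose that $c_i,c'_i$ have marks which are $\approx_\theta$ and that their parents, if any, are matched by $\pi$. Proceed as follows.

Choose a branch of $V$ from $c_i$ through $u$ to a leaf. Choose a branch of $V'$ from $c'_i$ to a leaf with no further drops. Add their contents as partner chains in the auxiliary game. This is also legal when $c_i,c'_i$ are roots, since their sizes are then $\approx_{N'}$.

Play $c_i$; by (†) the answer is $c'_i$. Next play $e$, where $e=u$ if $i=j$ and $e$ is the parent of $c_{i+1}$ otherwise. Let $e'$ be the answer. By (‡), the marks of $e$ and $e'$ are $\approx_\theta$. The paths up to $e$ and $e'$ join the skeletons and are identified with the initial parts of the new auxiliary chains.

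If $i<j$, then $e'$ is not a leaf, by (†). The numbers of children of $e$ and $e'$ are $\approx_{2\theta+1}$. The node $c_{i+1}$ has fewer than $\theta$ siblings on one side. Let $c'_{i+1}$ be the child of $e'$ with equally many siblings on that side. By $(*)$, their marks are $\approx_\theta$.

At the end Duplicator answers with $\pi u$. Invariant (I) follows from the positions of the two subtrees, and (II) and (III) hold by construction. She has used at most $3+2(j+1)\le4^{n+1}$ auxiliary rounds. ▮

Let $w$ be the history from Lemma 3.4. Define $\mathfrak A=(\omega;R_0,R_1,\dots)$ as follows. The relation $R_{2i}$ is the order $\le_i$ of $w$. The relation $R_{2i+1}$ is $\le$ if $i\in\mathrm{graph}(f)$, and is empty otherwise. All these relations are contained in $\le$ and are uniformly recursive in $f$.

**Lemma 3.6** *$\mathrm{Th}(\mathfrak A)\equiv_TJ(f)$, uniformly in $f$.*

**Proof:** The theory computes $f$. Every number is definable in $\mathfrak A$, and so is every $X_k$, because
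$$X_{k+1}=\{x\in X_k:(\forall y\in X_k)\,[x\le y\Rightarrow x\le_{k+1}y]\}.$$
Thus the theory computes $J(f)$ by Lemma 3.4.

Conversely, let $J(f)$ be given. The symbols $R_{2i+1}$ can be eliminated with the help of $f$. Consider $(\exists x)\,\psi(\bar a,x)$, where $\bar a$ is a tuple of numbers and $\psi$ has quantifier rank $n$ and uses only $\le_0,\dots,\le_k$. Put $N=N(k,n+1)$. Compute a $k$-true $z_0\ge\max\bar a$ beyond which $w$ uses only $N$-steps. Let $Z=\{0,\dots,z_0\}$, and let $z'$ be the $(N+1)$-st $k$-true node after $z_0$.

If a witness $x$ exists, choose a $k$-true $z\ge\max(x,z')$. This gives a $(k,N)$-start. Let Spoiler add no chains and pick $x$ first. Duplicator answers with some $x'\le z'$, and the remaining $n$ rounds show that $\psi(\bar a,x')$ holds. So it suffices to test the numbers up to $z'$, and recursion on the formula decides the theory. ▮

It remains to code $\mathfrak A$ into one function. The last part of the following proof uses two standard tools: the restriction of quantifiers to a distinguished set (see Benedikt and Libkin [3]) and sparse sets in Presburger arithmetic (see Semenov [18] and also [10]).

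**Proof of Theorem 3.1:** For $x\le y$, let the *block* of $(x,y)$ be the word
$$\alpha\,\beta\,u_0u_1\cdots u_y,\qquad u_i=0^{\,i+\chi_i}\,1\,0^{\,i+1-\chi_i},$$
where $\chi_i\in\{0,1\}$ is the truth value of $R_i(x,y)$. Concatenate the blocks, ordered first by $y$ and then by $x$. Let the relation $E$ link the $\alpha$ of block $(x,y)$ to the $\alpha$ of block $(x,x)$, and the $\beta$ of block $(x,y)$ to the $\alpha$ of block $(y,y)$. Let $\mathfrak B$ be the resulting infinite word, with its order, its four letter predicates and $E$.

Put $a_j=(j+3)!$ and $P=\{a_j:j\in\omega\}$. Define $F=\Gamma(f)$ by:

- $F(a_j)=a_{j+1}$;
- $F(a_j+1)=a_m$ if $E(j,m)$;
- $F(a_j+2)\in\{1,2,3,4\}$ codes the letter at position $j$;
- $F$ is $0$ elsewhere.

**(1):** The block of $(2i+1,2i+1)$ tells whether $i\in\mathrm{graph}(f)$.

**(2):** The set $P$ is defined in $L[\mathrm{Succ}]$ by $F(x+2)\in\{1,2,3,4\}$. The successor, the letters and $E$, transported to $P$, are definable as well. Represent $x$ by the $\alpha$ of block $(x,x)$; these are exactly the positions linked to themselves. For $y\ge i$, the relation $R_i(x,y)$ holds iff there is a block whose $\alpha$ and $\beta$ link to $x$ and $y$ and which has a $1$ at a certain offset computable from $i$. The finitely many pairs with $y<i$ can be listed using $f$. Hence $\mathrm{Th}_{\mathrm{Succ}}(F)$ computes $\mathrm{Th}(\mathfrak A)$, and Lemma 3.6 applies.

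**(3):** First, $\mathrm{Th}(\mathfrak B)\le_T\mathrm{Th}(\mathfrak A)$. For a sentence of quantifier rank $n$, let $k=3^n$. Shorten every run of more than $k$ zeros to length $k$. A block with $y\ge k$ now ends in $(10^k)^{y-k+1}$; reduce this exponent to $k$ if it is larger. Powers of a word with exponents at least $k$ are indistinguishable in $n$ rounds, and $E$ does not touch the altered intervals. So the truth of the sentence is unchanged.

The shortened blocks have bounded length and depend only on $\min(y,2k)$ and $\chi_0,\dots,\chi_{k-1}$. The shortened structure is therefore interpretable in $\mathfrak A$, effectively in $n$, with positions represented by triples $(x,y,\text{offset})$.

Second, $\mathrm{Th}_+(F)\le_T\mathrm{Th}(\mathfrak B)$. Call a formula *restricted* if its quantifiers range over $P$ and each atom is a linear inequality, a congruence, or a relation of $\mathfrak B$, transported to $P$, between bound variables. The statement $F(x)=y$ has a restricted definition.

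If $\psi(\bar x,y)$ is restricted, then $(\exists y)\,\psi$ is effectively equivalent to a restricted formula. To see this, let $m\ge1$ be a common multiple of the moduli in $\psi$, and consider the least witness $y$. Either $y<m$, or some inequality $cy+t(\bar x,\bar z)\ge0$ of $\psi$, with $c\ne0$, changes its truth value between $y-m$ and $y$ for some $\bar z$ from $P$. In the second case,
$$y=(j-t(\bar x,\bar z))/c\qquad\text{for an integer } j \text{ with } |j|\le|c|\,m.$$
Take the disjunction over these finitely many expressions and the values below $m$. In each disjunct, quantify fresh variables $\bar z$ existentially over $P$, require the expression to be a natural number, substitute it for $y$ and clear denominators. The result is restricted.

So every sentence of $L[+]$ has an effectively found restricted equivalent. Its arithmetical atoms involve only variables from $P$, and they can be expressed by the order of the indices. For congruences, use that $m$ divides $a_j$ when $j\ge m$. For an inequality, distinguish the possible orderings of the indices and collect equal variables. Since $a_{j+1}/a_j=j+4$, the largest variable with a nonzero coefficient determines the sign once its index exceeds a computable bound. Only finitely many other cases remain. The sentence thus becomes a sentence about $\mathfrak B$, and Lemma 3.6 gives (3). ▮

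## 4 The Inclusion Structure

Stephan's theorem transfers non-inclusions from passive learning to query learning. Theorem 3.1 permits this transfer from every $\omega$-REA teacher, in particular from each of the three query languages to the others.

**Theorem 4.1** *If $\mathrm{EX}_J[A]\not\subseteq\mathrm{EX}_J[B]$ for some $\omega$-REA teacher $J$, then $\mathrm{QEX}[\mathrm{Succ};A]\not\subseteq\mathrm{QEX}[+;B]$.*

**Proof:** Let $S\in\mathrm{EX}_J[A]-\mathrm{EX}_J[B]$, and take $\Gamma$ from Theorem 3.1. Since $\Gamma$ is recursive and satisfies (1), indices of $f$ and of $\Gamma(f)$ can be translated into each other by total recursive functions. By (2), a learner with successor queries to $\Gamma(f)$ can simulate the learner for $S$ and translate its guesses. So $\Gamma(S)\in\mathrm{QEX}[\mathrm{Succ};A]$. By (3), a $\mathrm{QEX}[+;B]$-learner for $\Gamma(S)$ would in the same way give an $\mathrm{EX}_J[B]$-learner for $S$. ▮

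If $J$ supplies only the values of $f$, then (1) even gives $\Gamma(S)\in\mathrm{EX}[A]$. This special case is Stephan's theorem. The general case answers his question on the inclusion structure.

**Theorem 4.2** *For all sets $A$ and $B$ the following are equivalent:*

- $\mathrm{QEX}[\mathrm{Succ};A]\subseteq\mathrm{QEX}[\mathrm{Succ};B]$;
- $\mathrm{QEX}[<;A]\subseteq\mathrm{QEX}[<;B]$;
- $\mathrm{QEX}[+;A]\subseteq\mathrm{QEX}[+;B]$;
- $\mathrm{QEX}[\mathrm{Succ};A]\subseteq\mathrm{QEX}[+;B]$;
- $\mathrm{EX}_J[A]\subseteq\mathrm{EX}_J[B]$ *for every $\omega$-REA teacher $J$.*

**Proof:** Each of the first three statements implies the fourth. The fourth implies the fifth by Theorem 4.1. The fifth implies the first three, since each $\mathrm{Th}_\star$ is uniformly equivalent to an $\omega$-REA teacher. ▮

## 5 The Trivial Degree

By Theorem 4.1, two oracles can be separated with a teacher designed for them. The teacher constructed here asserts of certain strings that they are not prefixes of $A$. The target gives away its own index if all assertions are correct, and belongs to a fixed uniformly recursive family otherwise. The oracle $A$ can tell in the limit which case holds.

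Against a learner with oracle $B$, the construction prepares two alternatives with incomparable strings, each of which forces mind changes. At least one alternative is correct, and it is selected in the limit. Coding along the prefixes of $A$ goes back to Posner and Robinson [17] and to Kumabe–Slaman forcing [19]. Switching between alternatives which agree on their lower levels is an idea from Ash and Knight's pairs of structures [2].

The selection needs a $B$-recursive approximation to $A$. The next lemma provides it, by an argument in the style of [7, 15].

**Lemma 5.1** *If $B$ is $n$-REA and not high, and $\mathrm{EX}[A]\subseteq\mathrm{EX}[B]$, then $A\le_TB'$.*

**Proof:** By Fact 2.2, Fact 2.3 applies to $B$. Let $C$ be $A$ or its complement. Write $xeh$ for the function whose values are $x$, $e$ and then those of the $\{0,1\}$-valued function $h$. Let $S$ contain $xeh$ if either $x\in C$ and $\varphi_e=xeh$, or $x\notin C$ and $h$ is almost always $0$. Then $S\in\mathrm{EX}[A]$, so some $M^B$ learns $S$.

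Consider the following $\Pi_2^B$ property of $x$: for all $e$ and $m$, the strings $\tau$ such that $M^B$ makes $m$ mind changes while reading only $xe\tau$ form a dense set.

If $x\notin C$, the property holds. Given $\tau$, wait until $M^B$ outputs a correct index for $xe\tau0^\infty$, deviate from this function beyond the part read, and repeat.

If $x\in C$, the property fails. Otherwise Fact 2.3 gives a recursive $h$ such that $M^B$ diverges on $xeh$ for every $e$. By the Recursion Theorem, one of these functions is in $S$.

So $A$ and its complement are both $\Sigma^B_2$. ▮

**Theorem 5.2** *Let $B$ be $n$-REA for some $n$, and let $A$ be arbitrary. Then*
$$\mathrm{QEX}[\star;A]\subseteq\mathrm{QEX}[\star;B]\iff A\le_TB\ \text{ or }\ B\text{ is high}.$$

**Proof:** The direction from right to left follows by simulation and from Fact 2.1. For the converse, assume the inclusion, and suppose that $B$ is not high and $A\not\le_TB$. By Theorem 4.2, $\mathrm{EX}_J[A]\subseteq\mathrm{EX}_J[B]$ for all $\omega$-REA teachers $J$. By Lemma 5.1 and the Limit Lemma, $A$ has a $B$-recursive approximation $(A_s)$.

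*Labellings.* Fix a recursive forest whose roots have height $3$, whose leaves have height $0$, and in which every inner node has infinitely many children. Each root has a binary string as its *name*, and each name is used infinitely often. Fix effective lists of all nodes and of the leaves $\lambda_0,\lambda_1,\dots$.

A *labelling* gives each node a value in $\{0,1\}$ so that an inner node has value $1$ iff it has a child with value $0$. A labelling is determined by its values on the leaves. A *condition* is a finite partial assignment which obeys the same rule within its domain. Every finite part of a labelling is contained in a condition which is part of that labelling. A labelling or condition is *sound* if no root with value $0$ is named by a prefix of $A$.

A node is *fresh* for a condition if neither it nor any of its descendants has a value. Every condition $q$ extends effectively to a recursive labelling $\hat q$ with no new roots of value $0$. To obtain it, go through the nodes, give each node without a value the value $1$ and, if it is an inner node, give a fresh child of it the value $0$.

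Let $U$ be the family of all functions $ieh$ such that, for some binary string $\tau\preceq h$ and some condition $q$, $h(s)=\hat q(\lambda_s)$ for all $s\ge|\tau|$. This family is uniformly recursive.

*The teacher.* Let $M_0,M_1,\dots$ list the learners which have oracle access to a function, to $B$ and to a labelling. Given $f=ieh$, where values of $h$ above $1$ are read as $1$, the following $(f\oplus B)$-recursive process assigns values to the leaves.

The process keeps a list of *forks* $(\sigma_0,q_0,\sigma_1,q_1)$. In each fork, one of the conditions $q_0,q_1$ is *chosen*. Let $m$ be the current length of the list and $p$ the chosen condition of its last fork. Initially $m=0$ and $p=\emptyset$.

At stage $s$, give $\lambda_s$ the value $1$ if its parent has value $0$ in $p$, and the value $h(s)$ otherwise. Let $y_s$ be the assignment to $\lambda_0,\dots,\lambda_s$. Then search the codes up to $s$ for a fork which satisfies, for $b=0,1$:

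1. The strings $\sigma_0,\sigma_1$ are incomparable. The condition $q_b$ extends $p$ and is defined on the first $m$ nodes. All roots with value $0$ in $q_b-p$ have the name $\sigma_b$.
2. The conditions $q_0,q_1$ have the same restriction to the nodes of height at most $1$. Their leaves are among $\lambda_0,\dots,\lambda_s$, and $q_b\cup y_s$ is a condition.
3. With $f$, $B$ and $q_b$, the learner $M_i$ makes $m$ mind changes within $s$ steps, reading $f$ only below $s$ and asking only about nodes in the domain of $q_b$.

If such a fork is found, the stage is *active*. Append the first one found. Then, in each fork on the list, choose $q_1$ if $\sigma_0\preceq A_s$ and $q_0$ otherwise. If this changes an earlier choice, delete all forks after the first one affected.

The chosen conditions on the list always form an increasing sequence. By (2), $p\cup y_s$ is always a condition, also after a change of choice.

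Let $\Lambda(f)$ be the labelling determined by these values of the leaves. There is an $\omega$-REA teacher $J$ with $J(f)\equiv_Tf\oplus B\oplus\Lambda(f)$ uniformly. Its first $n$ steps produce $B$. The next three enumerate the nodes with value $1$ at heights $1$, $2$ and $3$, and the remaining steps add nothing. Put
$$S=\{f:\Lambda(f)\text{ is sound and }f=\varphi_{f(1)}\}\ \cup\ \{f\in U:\Lambda(f)\text{ is not sound}\}.$$
With oracle $A$, a learner can guess $f(1)$ until it finds that $\Lambda(f)$ is not sound, and then learn $U$ by enumeration. So $S\in\mathrm{EX}_J[A]\subseteq\mathrm{EX}_J[B]$. Fix $i$ such that $M_i$ learns $S$.

*Claim: For every $e$ and every binary string $\tau$, some $h\succeq\tau$ yields an active stage $s\ge|\tau|$ on $ieh$.*

Suppose not. Then, for all $h\succeq\tau$, the values $p$ and $m$ stay as they are after the first $|\tau|$ stages. Let $p^*$ be $p$ together with the values assigned in those stages. For a condition $q\supseteq p^*$, let $f_q=ieh\in U$, where $h\succeq\tau$ and $h(s)=\hat q(\lambda_s)$ for $s\ge|\tau|$. Since $\hat q$ extends $p^*$, it follows that $\Lambda(f_q)=\hat q$.

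Call a condition $q'\supseteq q$ a *good extension* of $q$ if:

- it is defined on the first $m$ nodes and has no new roots of value $0$;
- on $f_{q'}$ and $\hat{q'}$, the learner $M_i$ makes $m$ mind changes while asking only about nodes in the domain of $q'$ and reading $h(s)$ only if $\lambda_s$ is in that domain.

This relation is r.e. in $B$.

Every unsound $q\supseteq p^*$ has a good extension. Indeed, $f_{q'}\in S$ for all $q'\supseteq q$. Run $M_i$ on $f_q$ until it outputs a correct index, and fix everything it has read by a condition between $q$ and $\hat q$. Take a leaf such that neither it nor its parent has a value yet, and give it the value opposite to the one in $\hat q$. The target has now changed, so a further mind change must occur. Repeating this $m$ times and fixing the last computation and the first $m$ nodes gives a good extension.

For each $\sigma$, effectively pick a root $\rho_\sigma$ with name $\sigma$ which is fresh for $p^*$. The set
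$$\{\sigma:\ p^*\cup\{\rho_\sigma\mapsto0\}\text{ has a good extension}\}$$
is r.e. in $B$ and contains all prefixes of $A$. Since $A\not\le_TB$, it also contains some $\sigma_0\not\preceq A$. Let $q$ be a corresponding good extension, and let $\sigma_1$ be the prefix of $A$ of length $|\sigma_0|$.

Modify $q$ by changing the value of $\rho_{\sigma_0}$ to $1$, giving a fresh child of this root the value $0$, and giving a fresh root named $\sigma_1$ the value $0$. The result is an unsound condition extending $p^*$, so it has a good extension $q_1$.

Let $q_0$ be the union of $q$ with the restriction of $q_1$ to heights at most $1$. This is a condition. Its nodes of height $1$ have the same children as in $q_1$, and its roots have the same children as in $q$. A node of height $2$ with value $1$ has a witness in $q$. One with value $0$ has the same value in $q_1$ and therefore has no child with value $0$.

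The functions $f_q$ and $f_{q_1}$ agree on all values read in the computation which makes $q$ good. So on $f_{q_1}$ the fork $(\sigma_0,q_0,\sigma_1,q_1)$ satisfies (1)–(3) at all sufficiently large stages. This contradiction proves the Claim.

By the Claim and Fact 2.3, there is a recursive $h$ such that $ieh$ has infinitely many active stages for every $e$. By the Recursion Theorem, choose $e$ so that $f=ieh$ equals $\varphi_e$.

Since $A_s$ converges, induction shows that each position of the list eventually holds a permanent fork with a permanent choice. That choice is $q_1$ iff $\sigma_0\preceq A$, so the chosen string is never a prefix of $A$. The union of the permanently chosen conditions is therefore a sound labelling. By (2) it agrees with $\Lambda(f)$ on the leaves, so it equals $\Lambda(f)$. Thus $f\in S$. But by (3), $M_i$ makes infinitely many mind changes on $f$, a contradiction. ▮

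Taking $B=\emptyset$ and using Theorem 4.2 confirms Stephan's suggestion.

**Theorem 5.3** *For every set $A$ the following are equivalent:*

- *$A$ is recursive;*
- $\mathrm{QEX}[\mathrm{Succ};A]=\mathrm{QEX}[\mathrm{Succ}]$;
- $\mathrm{QEX}[<;A]=\mathrm{QEX}[<]$;
- $\mathrm{QEX}[+;A]=\mathrm{QEX}[+]$;
- $\mathrm{QEX}[\mathrm{Succ};A]\subseteq\mathrm{QEX}[+]$.

Some hypothesis on $B$ is necessary in Theorem 5.2. This follows by relativizing the known argument that 1-generic sets below $K$ are EX-trivial (see [7]).

**Proposition 5.4** *There are Turing incomparable non-high sets with the same query-inference degree.*

**Proof:** Let $G$ be 1-generic relative to $\emptyset^{(\omega)}$. So is the symmetric difference $H$ of $G$ and $K$. By genericity, for $Y\le_T\emptyset^{(\omega)}$, every set recursive in both $G\oplus Y$ and $\emptyset^{(\omega)}$ is recursive in $Y$. Hence $K\not\le_TG$ and $K'\not\le_TG\oplus K\equiv_TG'$, and the same holds for $H$. As $K\le_TG\oplus H$, the two sets are incomparable and not high.

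Since $G\le_TH'$, there is an $H$-recursive approximation $(G_s)$ to $G$. Given a query learner $M^G$, output at stage $s$ the last guess made by $M^{G_s}$ within $s$ steps. Suppose that $M^G$ learns $f$ and has reached its final guess at step $t$. The oracle strings which cause a different guess after step $t$ form a set r.e. in $\mathrm{Th}_\star(f)\le_T\emptyset^{(\omega)}$. No prefix of $G$ is in this set, so some prefix of $G$ has no extension in it. Thus the simulation converges to the same guess. The reverse inclusion is symmetric. ▮

## 6 Conclusion

Successor, order and addition give learners of different strength, but they induce a single ordering of the oracles. An inclusion holds in this ordering exactly if it holds for every $\omega$-REA teacher. The least degree consists of the recursive sets. Below a non-high $n$-REA oracle $B$ lie exactly the sets recursive in $B$.

Two questions remain. The first is to describe the common ordering below an arbitrary oracle in purely recursion-theoretic terms; by Proposition 5.4, Turing reducibility is not the answer. The second concerns the variant of the model in which only $\{0,1\}$-valued targets are admitted, since the coding of Section 3 uses unbounded values.
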